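\documentclass{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}[2]{\begin{bmatrix}#1\\ #2\end{bmatrix}}

\begin{document}

\title[Admissible parameters of doubling algorithms]{On the admissible parameters of doubling algorithms for algebraic Riccati equations associated with $M$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The alternating-directional doubling algorithm for an algebraic Riccati equation associated with an $M$-matrix is normally run with parameters $\alpha\ge a$ and $\beta\ge d$, where $a$ and $d$ bound the diagonal entries of two of the coefficients. We show that positive parameters exclude breakdown for all $M$-matrices with these bounds if and only if $-1/a\le 1/\beta-1/\alpha\le 1/d$. For such parameters the algorithm converges, in exact arithmetic, to the minimal nonnegative solutions whenever the $M$-matrix is regular, reducible or not. When the usual convergence factor $r_0$ is slightly less than $1$, the region contains parameters whose factor is about $1-\sqrt{2(1-r_0)}$.
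\end{abstract}

\maketitle

\section{Introduction}

Consider the algebraic Riccati equation and its dual,
\begin{equation}\label{nare}
XCX-XD-AX+B=0,\qquad YBY-YA-DY+C=0,
\end{equation}
with real coefficients, $A$ of order $m$ and $D$ of order $n$. Put
$$
K=\begin{bmatrix} D&-C\\ -B&A\end{bmatrix},\qquad J=\begin{bmatrix} I_n&0\\ 0&-I_m\end{bmatrix}.
$$
Throughout, $K$ is an $M$-matrix: $K=sI-N$ with $N\ge 0$ entrywise and $s\ge\rho(N)$, where $\rho$ denotes the spectral radius. As in \cite{guo13}, $K$ is called regular if $Kv\ge 0$ for some $v>0$. An irreducible singular $K$ has positive left and right null vectors $u$ and $v$, and it is called critical if $u^TJv=0$. We need the following facts from \cite{guo01,guo13,gh07}.

\begin{thm}\label{known}
If $K$ is regular, the equations \eqref{nare} have minimal nonnegative solutions $\Phi$ and $\Psi$, and $R=D-C\Phi$ and $S=A-B\Psi$ are $M$-matrices. If $K$ is irreducible, then $\Phi$ and $\Psi$ are positive and $R$ and $S$ are irreducible. In that case $R$ and $S$ are both nonsingular if $K$ is nonsingular, exactly one of them is singular if $K$ is singular and not critical, and both are singular if $K$ is critical.
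\end{thm}

The alternating-directional doubling algorithm (ADDA) of \cite{wwl12} approximates $\Phi$ by $H_k$ and $\Psi$ by $G_k$. Given $\alpha,\beta>0$, it starts from
\begin{equation}\label{init}
\begin{bmatrix} E_0&-G_0\\ -H_0&F_0\end{bmatrix}
=\begin{bmatrix} D+\alpha I&-C\\ -B&A+\beta I\end{bmatrix}^{-1}
\begin{bmatrix} D-\beta I&-C\\ -B&A-\alpha I\end{bmatrix}
\end{equation}
and computes
\begin{equation}\label{step}
\begin{aligned}
E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k,& G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k,\\
F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k,& H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k.
\end{aligned}
\end{equation}
The inverse in \eqref{init} always exists. The algorithm breaks down if some $I-G_kH_k$ is singular, and is well defined otherwise. The case $\alpha=\beta$ is the SDA of \cite{glx06}. The speed is measured by the convergence factor
$$
r(\alpha,\beta)=\rho\big((R+\alpha I)^{-1}(R-\beta I)\big)\,\rho\big((S+\beta I)^{-1}(S-\alpha I)\big).
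$$

Fix positive numbers $a$ and $d$ with
\begin{equation}\label{ad}
a\ge\max a_{ii},\qquad d\ge \max d_{ii}.
\end{equation}
The standard theory \cite{cch09,gim07,gl16,glx06,wwl12} takes $\alpha\ge a$ and $\beta\ge d$, which makes $G_k$ and $H_k$ increase monotonically. Lu and Guo \cite{lg15} consider a regular singular $K$ whose left and right null spaces are spanned by vectors $u$ and $v$ with $u^TJv\ne0$. They prove that $I-\Phi\Psi$ is then nonsingular, and conclude that the ADDA is well defined even for $\alpha=\max a_{ii}>0$ and $\beta=\max d_{ii}>0$. They recommend this corner of the standard range, since $r$ is smallest there.

This suggests asking how far beyond the corner one can go. Smaller parameters have been considered before. For complex equations, \cite{dll21,glx15} enlarge the range by means of strict diagonal dominance, with lower bounds on the parameters that involve the off-diagonal row sums. The minimization of $r$ over regions containing the eigenvalues is studied in \cite{hlll17}. A bound on $r$, however, gives the speed of the iteration only if there is no breakdown. We know of no result that excludes breakdown for arbitrarily small parameters, or that identifies the largest possible range.

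We show that the range valid for all $K$ satisfying \eqref{ad} is exactly
\begin{equation}\label{strip}
\alpha,\beta>0,\qquad -\frac1a\le\frac1\beta-\frac1\alpha\le\frac1d .
\end{equation}
It contains the standard range and the whole ray $\alpha=\beta>0$. Section 2 proves this, together with convergence for every regular $K$. Section 3 uses the new parameters to speed up the algorithm in and near the critical case. All statements refer to exact arithmetic.

\section{The result}

We write $p=1/\alpha$, $q=1/\beta$ and $\sigma=p+q$. Norms are $2$-norms unless stated otherwise. A vector $z\in\mathbb R^{n+m}$ is split into $z_1\in\mathbb R^n$ and $z_2\in\mathbb R^m$. Let
$$
P_k=\begin{bmatrix}\widehat E_k&G_k\\ H_k&\widehat F_k\end{bmatrix},\qquad
\widehat E_k=(-\alpha/\beta)^{2^k}E_k,\qquad \widehat F_k=(-\beta/\alpha)^{2^k}F_k,
$$
which is the normalization of \cite{np15}. The blocks of $P_k$ still satisfy \eqref{step}. With $\Theta=\diag(pI_n,qI_m)$, formula \eqref{init} becomes
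$$
P_0=I-\sigma(I+K\Theta)^{-1}K=I-\sigma K(I+\Theta K)^{-1}.
$$
Thus, for every $z$,
\begin{equation}\label{P0}
P_0\col{z_1+pf_1}{z_2+qf_2}=\col{z_1-qf_1}{z_2-pf_2},\qquad f=Kz,
\end{equation}
and every vector occurs as the argument of $P_0$ in \eqref{P0}.

The step \eqref{step} is an elimination, namely the star product of Redheffer \cite{red60}. Suppose that $I-G_kH_k$ is nonsingular. For given $x_0$ and $y_2$, the equations
\begin{equation}\label{two}
P_k\col{x_0}{y_1}=\col{x_1}{y_0},\qquad P_k\col{x_1}{y_2}=\col{x_2}{y_1}
\end{equation}
have a unique solution, with $x_1=(I-G_kH_k)^{-1}(\widehat E_kx_0+G_k\widehat F_ky_2)$ and $y_1=(I-H_kG_k)^{-1}(H_k\widehat E_kx_0+\widehat F_ky_2)$. Substitution gives
\begin{equation}\label{one}
P_{k+1}\col{x_0}{y_2}=\col{x_2}{y_0}.
\end{equation}

Reducible matrices are handled as follows. Partition $\{1,\dots,n+m\}$ into sets that make $K$ block upper triangular. Each set has a part in $\{1,\dots,n\}$ and a part outside it, one of which may be empty. These parts make $A,B,C,D$ block upper triangular. The iterates are then block upper triangular, and their diagonal blocks are the iterates for the diagonal blocks of $K$. When $K$ is regular, the same is true of $\Phi$, and likewise of $\Psi$. Indeed, the sequence
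$$
X_0=0,\qquad (a+d)X_{l+1}=X_lCX_l+(aI-A)X_l+X_l(dI-D)+B
$$
is nondecreasing and bounded by $\Phi$, so it converges to $\Phi$. By the irreducible blocks of $K$ we mean the diagonal blocks of its Frobenius normal form.

\begin{thm}\label{safe}
Let $K$ be any $M$-matrix satisfying \eqref{ad}, and let \eqref{strip} hold. Then the ADDA is well defined, and for all $k\ge0$
$$
\rho(G_kH_k)\le\frac{2^k}{2^k+c},\qquad\text{where}\quad c=\frac{1/a+1/d}{1/\alpha+1/\beta}.
$$
\end{thm}

\begin{proof}
By the block triangular structure we may assume that $K$ is irreducible. We first apply a standard diagonal scaling (see \cite{bp94}). There are $u,v>0$ with $Kv\ge0$ and $K^Tu\ge0$. Let $W=\diag(\sqrt{u_i/v_i})$. Replacing $K$ by $WKW^{-1}$ replaces $P_k$ by $WP_kW^{-1}$. So we may assume that $Kt\ge0$ and $K^Tt\ge0$ for the positive vector $t=(\sqrt{u_iv_i})$.

Let $\Delta=\diag(dI_n,aI_m)$ and $M=\Delta^{-1/2}(\Delta-K)\Delta^{-1/2}\ge0$. The vector $s=\Delta^{1/2}t$ satisfies $Ms\le s$ and $M^Ts\le s$. Hence $M^TMs\le s$ and $\|M\|\le1$. Expanding $\|M\Delta^{1/2}z\|^2\le\|\Delta^{1/2}z\|^2$, we get
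\begin{equation}\label{acc}
2z^Tf\ge\frac1d\|f_1\|^2+\frac1a\|f_2\|^2,\qquad f=Kz.
\end{equation}

Put $c_1=(1/d+p-q)/\sigma$ and $c_2=(1/a+q-p)/\sigma$. Condition \eqref{strip} says that $c_1,c_2\ge0$, and $c_1+c_2=c>0$. We prove by induction that $P_k$ is defined and that $P_k\col xy=\col{x'}{y'}$ implies
\begin{equation}\label{energy}
\|x'\|^2+\|y'\|^2+2^{-k}\big(c_1\|x-x'\|^2+c_2\|y-y'\|^2\big)\le\|x\|^2+\|y\|^2 .
\end{equation}
For $k=0$, write the vectors as in \eqref{P0}. Then $x-x'=\sigma f_1$, $y-y'=\sigma f_2$, and
\begin{align*}
\|x\|^2-\|x'\|^2&=\sigma\big(2z_1^Tf_1+(p-q)\|f_1\|^2\big),\\
\|y\|^2-\|y'\|^2&=\sigma\big(2z_2^Tf_2+(q-p)\|f_2\|^2\big).
\end{align*}
Adding these equalities and using \eqref{acc} gives \eqref{energy}.

Assume \eqref{energy} for some $k$, and let $e_i=2^{-k}c_i$. Take $y=0$, so that $y'=H_kx$. Since
$$
\|x'\|^2+e_1\|x-x'\|^2\ge\frac{e_1}{1+e_1}\|x\|^2
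$$
for any $x'$, we obtain $(1+e_1)(1+e_2)\|H_kx\|^2\le\|x\|^2$. Taking $x=0$ gives the same bound for $G_k$. Therefore
$$
\|G_k\|\,\|H_k\|\le\frac1{(1+e_1)(1+e_2)}\le\frac{2^k}{2^k+c}<1 .
$$
This proves the stated bound and shows that $P_{k+1}$ is defined.

Now apply \eqref{energy} to both equations in \eqref{two} and add. The terms $\|x_1\|^2$ and $\|y_1\|^2$ cancel. Moreover,
$$
\|x_0-x_1\|^2+\|x_1-x_2\|^2\ge\tfrac12\|x_0-x_2\|^2,
$$
and the same holds for $y_0,y_1,y_2$. By \eqref{one}, the result is \eqref{energy} for $k+1$.
\end{proof}

For regular $K$, let
$$
\mathcal R=(I+pR)^{-1}(I-qR),\qquad \mathcal S=(I+qS)^{-1}(I-pS),
$$
so that $r(\alpha,\beta)=\rho(\mathcal R)\rho(\mathcal S)$. The next identities are familiar from \cite{cch09,glx06,wwl12}. We derive them here because we need them for all positive parameters.

\begin{lem}\label{ident}
Let $K$ be regular and $\alpha,\beta>0$. Suppose that $P_k$ is defined, and let $L=2^k$. Then
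\begin{equation}\label{err}
\Phi-H_k=\widehat F_k\Phi\mathcal R^L,\qquad \widehat F_k=(I-H_k\Psi)\mathcal S^L .
\end{equation}
If $Kv=0$ and $JKw=v$, then also
\begin{equation}\label{jordan}
L\sigma\widehat F_kv_2=H_kw_1+\widehat F_kw_2-w_2 .
\end{equation}
\end{lem}

\begin{proof}
Let the vectors $\xi_j=\col{x_j}{y_j}$, $0\le j\le L$, satisfy
$$
(I+pJK)\xi_{j+1}=(I-qJK)\xi_j .
$$
For $z=(q\xi_j+p\xi_{j+1})/\sigma$ we have $\xi_j=(I+pJK)z$ and $\xi_{j+1}=(I-qJK)z$. So \eqref{P0} reads $P_0\col{x_j}{y_{j+1}}=\col{x_{j+1}}{y_j}$. Repeated use of \eqref{two} and \eqref{one} gives $y_0=H_kx_0+\widehat F_ky_L$. By \eqref{nare},
$$
JK\col I\Phi=\col I\Phi R,\qquad JK\col\Psi I=-\col\Psi IS .
$$
Hence we may take $\xi_j=\col I\Phi\mathcal R^jx$, or $\xi_j=\col\Psi I\mathcal S^{L-j}y$, or $\xi_j=w-j\sigma v$. These choices give the three identities.
\end{proof}

No pair of positive parameters can be added to \eqref{strip}, even for a much smaller class of matrices.

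\begin{thm}\label{sharp}
Let $a,d,\alpha,\beta>0$, and suppose that \eqref{strip} fails. Then the ADDA breaks down for some symmetric, irreducible, nonsingular $M$-matrix $K$ with $m=n=4$ and with $a_{ii}=a$, $d_{ii}=d$ for all $i$.
\end{thm}

\begin{proof}
Let $Z=\begin{bmatrix}0&1\\1&0\end{bmatrix}$, $0<\theta<1$ and $0<\epsilon<(1-\theta)\sqrt{ad}$. Take
$$
D=d(I_4-\theta Z\otimes I_2),\qquad A=a(I_4-\theta I_2\otimes Z),\qquad B=C=\epsilon I_4 .
$$
The graph of $K$ is a cycle of length $8$. One orthogonal matrix diagonalizes $A,B,C,D$. It splits $K$, and the ADDA, into four problems with $m=n=1$, whose matrices are
$$
\begin{bmatrix}d'&-\epsilon\\-\epsilon&a'\end{bmatrix},\qquad d'=d(1\pm\theta),\quad a'=a(1\pm\theta).
$$
All four are positive definite, so $K$ is an irreducible nonsingular $M$-matrix.

For each scalar problem, both minimal solutions equal the smaller root $\varphi$ of $\epsilon x^2-(a'+d')x+\epsilon$. This root is positive, is continuous in $\epsilon$, and tends to $0$ with $\epsilon$. By \eqref{err}, the scalar iterate $h_k$, if it is defined, satisfies
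\begin{equation}\label{scalar}
h_k\big(1-\varphi^2\tau^{2^k}\big)=\varphi\big(1-\tau^{2^k}\big),
\end{equation}
where
$$
\tau=\frac{1-q(d'-\epsilon\varphi)}{1+p(d'-\epsilon\varphi)}\cdot\frac{1-p(a'-\epsilon\varphi)}{1+q(a'-\epsilon\varphi)} .
$$

If $q-p>1/d$, choose $d'=d(1+\theta)$ and $a'=a(1-\theta)$. As $\theta\to1$ and $\epsilon\to0$, we have $\tau\to(1-2qd)/(1+2pd)<-1$. If $p-q>1/a$, choose the opposite signs; then $\tau\to(1-2pa)/(1+2qa)<-1$. In either case we can fix $\theta$ and $\epsilon_0$ so that $\tau<-1$ for $0<\epsilon\le\epsilon_0$.

Choose $k\ge1$ with $\varphi^2\tau^{2^k}>1$ at $\epsilon=\epsilon_0$. This quantity tends to $0$ with $\epsilon$, so it equals $1$ for some $\epsilon\in(0,\epsilon_0)$. For that $\epsilon$, the left side of \eqref{scalar} vanishes and the right side does not. Hence $h_k$ is not defined.
\end{proof}

The failure is not confined to special values of $\epsilon$. If $0<\epsilon\le\epsilon_0$ and no breakdown occurs, then $h_k\to1/\varphi$ by \eqref{scalar}. Thus $H_k$ does not converge to $\Phi$, since otherwise $R$ would have the eigenvalue $d'-\epsilon/\varphi=-(a'-\epsilon\varphi)<0$.

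Within \eqref{strip}, on the other hand, the iterates have the right limits.

\begin{thm}\label{conv}
Let $K$ be a regular $M$-matrix satisfying \eqref{ad}, and let \eqref{strip} hold. Put $\varepsilon_k=\|H_k-\Phi\|+\|G_k-\Psi\|$.
\begin{enumerate}
\item[(i)] If $R$ or $S$ is nonsingular, then $\limsup_{k\to\infty}\varepsilon_k^{1/2^k}\le r(\alpha,\beta)<1$.
\item[(ii)] If no irreducible block of $K$ is critical, then $\limsup_{k\to\infty}\varepsilon_k^{1/2^k}<1$.
\item[(iii)] In all cases, $\varepsilon_k=O(2^{-k})$.
\end{enumerate}
\end{thm}

\begin{proof}
Interchanging the two equations in \eqref{nare}, together with $\alpha,\beta$ and $a,d$, preserves \eqref{strip} and interchanges $G_k$ and $H_k$. So it is enough to treat $H_k$. We shall obtain estimates of the form
\begin{equation}\label{absorb}
\|\Phi-H_k\|\le\delta_k(1+\|H_k\|).
\end{equation}
Once $\delta_k\le1/2$, such an estimate implies $\|\Phi-H_k\|\le2(1+\|\Phi\|)\delta_k$. Below, $L=2^k$, and $\omega$ denotes constants that depend only on $K$.

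(i) The matrix $dI-R$ is nonnegative and $R$ is an $M$-matrix. So the eigenvalues $\kappa$ of $R$ satisfy $|\kappa-d|\le d$, with strict inequality if $R$ is nonsingular. By \eqref{strip},
\begin{equation}\label{disc}
|1+p\kappa|^2-|1-q\kappa|^2=\sigma\big(2\operatorname{Re}\kappa-(q-p)|\kappa|^2\big)\ge\frac\sigma d\big(d^2-|\kappa-d|^2\big).
\end{equation}
Hence $\rho(\mathcal R)\le1$, with strict inequality if $R$ is nonsingular. The same holds for $\mathcal S$ and $S$, so $r(\alpha,\beta)<1$. By \eqref{err}, we have \eqref{absorb} with
\begin{equation}\label{d1}
\delta_k=\omega\|\mathcal R^L\|\,\|\mathcal S^L\|,
\end{equation}
and (i) follows.

For (ii) and (iii), we first reduce to the case of at most one singular irreducible block. Let $Kt\ge0$ with $t>0$, and let $K'$ be a singular irreducible block. Multiply the corresponding rows of $Kt\ge0$ by the positive left null vector of $K'$. This shows that these rows of $K$ vanish outside $K'$.

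Let $\mathcal J$ consist of the indices of one singular block and of all the nonsingular blocks. Then $K_{ij}=0$ for $i\notin\mathcal J$ and $j\in\mathcal J$. Thus the columns of $H_k$ and $\Phi$ that belong to $\mathcal J$ are those for the principal submatrix $K[\mathcal J]$, padded with zeros. This submatrix is regular, and the sets $\mathcal J$ cover all indices. So we may assume that $K$ has at most one singular irreducible block, placed last.

The diagonal blocks of $R$ and $S$ are the corresponding matrices for the irreducible blocks of $K$. If a block of $K$ lies entirely in $D$ or in $A$, one of these two matrices is the block itself and the other is empty. If no block is critical, Theorem \ref{known} therefore shows that $R$ or $S$ is nonsingular, and (i) applies. This proves (ii).

Suppose now that the last block is critical, and mark its data by primes. The matrix $dI-R'=dI-D'+C'\Phi'$ is irreducible. It has a positive diagonal entry, because $C'\ne0$ and $\Phi'>0$, and so it is primitive. Hence $0$ is a simple eigenvalue of $R$, and all other eigenvalues satisfy $|\kappa-d|<d$. Let $\Pi$ be the spectral projector of $R$ for the eigenvalue $0$. By \eqref{disc}, $\mathcal R^j\to\Pi$ geometrically as $j\to\infty$. In the same way, the powers of $\mathcal S$ converge.

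Let $v_1$ span the null space of $R$, and put $v_2=\Phi v_1$. Then $Kv=0$, so the part of $v$ in the last block is a null vector of that block. The left null space of $K$ is spanned by a vector $u$ supported in the last block. As this block is critical, $u^TJv=0$. Therefore $JKw=v$ has a solution $w$.

The range of $\Phi\Pi$ is spanned by $v_2$. We use \eqref{jordan} to bound the first term in
$$
\Phi-H_k=\widehat F_k\Phi\Pi+\widehat F_k\Phi(\mathcal R^L-\Pi),
$$
and the second identity in \eqref{err} to bound $\|\widehat F_k\|$. This gives \eqref{absorb} with
\begin{equation}\label{d2}
\delta_k=\omega\big(1+\|\mathcal S^L\|\big)\Big(\frac1{L\sigma}+\|\mathcal R^L-\Pi\|\Big)=O(2^{-k}),
\end{equation}
and (iii) follows.
\end{proof}

Under the hypotheses of \cite{lg15}, one of $R$ and $S$ is nonsingular \cite[Theorem 10 and Corollary 7]{guo13}. So part (i) extends the error estimate of that paper to the whole of \eqref{strip}. The matrices $I-G_kH_k$ then converge to $I-\Psi\Phi$, which is nonsingular by \cite{lg15}.

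\section{The choice of parameters}

Let $K$ be regular, and let $\lambda$ and $\mu$ be the smallest real eigenvalues of $R$ and $S$. They can be found without solving \eqref{nare}: by \cite[Theorem 6]{guo13}, $\lambda$ and $-\mu$ are the $n$th and $(n+1)$st eigenvalues of $JK$ in order of decreasing real part. By the Perron--Frobenius theorem, the eigenvalues of $R$ and of $S$ lie, respectively, in the discs
\begin{equation}\label{discs}
|\kappa-d|\le d-\lambda,\qquad |\kappa-a|\le a-\mu .
\end{equation}
It follows that the corner of the standard range has the factor
$$
r_0=r(a,d)=\frac{(d-\lambda)(a-\mu)}{(a+\lambda)(d+\mu)} .
$$
If $\lambda=d$ or $\mu=a$, then $r_0=0$ and there is nothing to improve.

Minimizing a quotient such as $r$ over two discs is a classical problem, solved by their common inverse points; see \cite{sta92}, and \cite{hlll17} for such minimization problems in doubling algorithms. We claim no novelty for that calculation. The new point is that, for the discs \eqref{discs}, the minimizer always satisfies \eqref{strip}.

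\begin{thm}\label{opt}
Let $K$ be a regular $M$-matrix satisfying \eqref{ad}, with $\lambda+\mu>0$, $\lambda<d$ and $\mu<a$. Put $\ell_1=\lambda(2d-\lambda)$ and $\ell_2=\mu(2a-\mu)$, and define $\alpha_*,\beta_*>0$ by
$$
\alpha_*\beta_*=\frac{a\ell_1+d\ell_2}{a+d},\qquad \beta_*-\alpha_*=\frac{\ell_1-\ell_2}{a+d}.
$$
With these parameters the ADDA is well defined and converges quadratically to $\Phi$ and $\Psi$. Its factor $r_*=r(\alpha_*,\beta_*)$ satisfies $0<r_*<r_0<1$ and
\begin{equation}\label{root}
\frac{(1-r_*)^2}{r_*}=\Big(2-\frac{\lambda+\mu}{a+d}\Big)\frac{1-r_0}{r_0}.
\end{equation}
No positive parameters determined by $a,d,\lambda,\mu$ alone give a smaller factor for all such $K$.
\end{thm}

\begin{proof}
The number
$$
\frac1{\beta_*}-\frac1{\alpha_*}=\frac{\ell_2-\ell_1}{a\ell_1+d\ell_2}
$$
is a weighted mean of $-1/a$ and $1/d$, with weights $a\ell_1$ and $d\ell_2$. So \eqref{strip} holds, and Theorems \ref{safe} and \ref{conv}(i) apply.

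For any $\alpha,\beta>0$, let $g(\kappa)=(\kappa-\beta)/(\kappa+\alpha)$ and $h(\nu)=(\nu-\alpha)/(\nu+\beta)$. Then
\begin{equation}\label{gh}
1-g(\kappa)h(\nu)=\frac{(\alpha+\beta)(\kappa+\nu)}{(\kappa+\alpha)(\nu+\beta)} .
\end{equation}
Put $g_1=g(\lambda)$, $g_2=g(2d-\lambda)$, $h_1=h(\mu)$ and $h_2=h(2a-\mu)$. By \eqref{gh}, or by the invariance of cross ratios,
\begin{equation}\label{cross}
\frac{(g_2-g_1)(h_2-h_1)}{(1-g_1h_1)(1-g_2h_2)}=\frac{4(d-\lambda)(a-\mu)}{(\lambda+\mu)(2a+2d-\lambda-\mu)}=:\chi .
\end{equation}

The definition of $\alpha_*$ and $\beta_*$ gives
$$
(d-\beta_*)(d+\alpha_*)=(d-\lambda)^2,\qquad (a-\alpha_*)(a+\beta_*)=(a-\mu)^2 .
$$
So for these parameters the zero and the pole of $g$ are inverse points with respect to the first disc in \eqref{discs}, with the pole outside. Hence $g$ maps this disc onto a disc centred at $0$, of radius $-g_1=g_2>0$. Likewise $h$ maps the second disc onto the disc centred at $0$ of radius $-h_1=h_2>0$. Since $\lambda$ and $\mu$ are eigenvalues, $r_*=g_1h_1=g_2h_2$, and \eqref{cross} becomes $\chi=4r_*/(1-r_*)^2$. On the other hand,
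$$
\frac{1-r_0}{r_0}=\frac{(a+d)(\lambda+\mu)}{(d-\lambda)(a-\mu)} .
$$
This proves \eqref{root}. Since $\lambda+\mu<a+d$, it also gives $(1-r_*)/r_*>(1-r_0)/r_0$, that is, $r_*<r_0$.

Finally, take $B=C=0$ and
$$
D=\begin{bmatrix}d&\lambda-d\\ \lambda-d&d\end{bmatrix},\qquad A=\begin{bmatrix}a&\mu-a\\ \mu-a&a\end{bmatrix}.
$$
For any $\alpha,\beta>0$ the factor is then $r=\max|g_i|\cdot\max|h_i|$. If $r<1$, then \eqref{cross} gives $\chi\le4r/(1-r)^2$, so $r\ge r_*$.
\end{proof}

Since $(\lambda+\mu)/(a+d)\le(1-r_0)/(4r_0)$, formula \eqref{root} shows that
$$
1-r_*\sim\sqrt{2(1-r_0)}\qquad\text{as } r_0\to1 ,
$$
uniformly in $K$ and its order. The least $k$ with $r^{2^k}\le\varepsilon$ is about $\log_2\ln(1/\varepsilon)-\log_2\ln(1/r)$. The second term dominates near the critical case, and it is halved up to an additive constant. For example, if $a=d=1$, $\lambda=0$, $\mu=10^{-8}$ and $\varepsilon=10^{-16}$, this count falls from $31$ to $18$. It does not include the work of estimating $\lambda$ and $\mu$.

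Rough estimates are safe. If $\lambda$ and $\mu$ are replaced by any numbers in $[0,d)$ and $[0,a)$ with positive sum, the resulting parameters still satisfy \eqref{strip}. In the setting of \cite{lg15}, one of $\lambda$ and $\mu$ is zero, and $(\alpha_*,\beta_*)$ lies on the boundary of \eqref{strip}. So it matters that our theorems include the boundary.

In the critical case, fixed parameters cannot in general improve on Theorem \ref{conv}(iii). For $A=B=C=D=1$ and $\alpha=\beta=\gamma$, one finds $\Phi-H_k=\gamma/(2^{k+1}+\gamma)$. But $\gamma$ may now be as small as we please, so it can be matched to the intended number of steps.

\begin{thm}\label{crit}
Let $K$ be a regular $M$-matrix. For each $k\ge1$, let $\widetilde H_k$ and $\widetilde G_k$ be the results of $k$ steps of the SDA with $\alpha=\beta=k^22^{-k}$. Then
$$
\|\widetilde H_k-\Phi\|+\|\widetilde G_k-\Psi\|=O(k^24^{-k}).
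$$
\end{thm}

\begin{proof}
The iterates are defined by Theorem \ref{safe}. As in the proof of Theorem \ref{conv}, we may treat $\widetilde H_k$ only and assume that $K$ has at most one singular irreducible block. Then \eqref{absorb} holds with $\delta_k$ given by \eqref{d1} or by the first equality in \eqref{d2}, where $\omega$ does not depend on the parameters.

By Theorem \ref{known}, $0$ is at most a simple eigenvalue of $R$. Let $\Pi$ be its spectral projector, with $\Pi=0$ if $R$ is nonsingular. Let $R_0$ be the restriction of $R$ to the null space of $\Pi$. For $\alpha=\beta=\gamma$, the restriction of $\mathcal R$ to this space is
$$
-(I+\gamma R_0^{-1})^{-1}(I-\gamma R_0^{-1})=-\big(I-2\gamma R_0^{-1}+O(\gamma^2)\big).
$$
The eigenvalues of $R_0^{-1}$ have positive real parts. By Lyapunov's theorem, $R_0^{-1}$ has a positive definite symmetric part with respect to some inner product. In the corresponding norm, the displayed matrix has norm at most $1-\eta\gamma$ for some $\eta>0$ and all small $\gamma$.

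With $\gamma=k^22^{-k}$ and $L=2^k$, we get $\|\mathcal R^L-\Pi\|=O(e^{-\eta k^2})$. The same argument applies to $\mathcal S$. Since $1/(L\sigma)=k^24^{-k}/2$, we have $\delta_k=O(k^24^{-k})$ in both cases.
\end{proof}

For irreducible critical problems, the shift technique of \cite{gim07} can restore quadratic convergence. Theorem \ref{crit} gives a more modest gain, but it needs neither null vectors nor irreducibility.

Outside the standard range, $G_k$ and $H_k$ need not be nonnegative or monotone. The componentwise error analysis of \cite{np15} therefore does not apply, and we have made no rounding error analysis. What the proof of Theorem \ref{safe} provides instead is a normwise bound. For irreducible $K$, after one fixed diagonal similarity, $\|P_k\|\le1$ and $\|(I-G_kH_k)^{-1}\|\le1+2^k/c$ for all $k$ and all parameters in \eqref{strip}.

\end{document}
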